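\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=26mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bone}{\bm{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PB}{\mathcal{P}_d^{\mathrm{B}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Unif}{U}

\title{Matrix compatibility under the axioms of concordance alone}
\author{Claude}
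\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constraints that the axioms of concordance by themselves impose on matrices of pairwise measures of concordance are determined. In a fixed dimension, a suitable measure of degree one attains every symmetric matrix with unit diagonal and entries in $[-1,1]$, and all measures of degree one with this property are identified. No measure does so in all dimensions. A family of such matrices, of arbitrary sizes, is attained by a single measure of concordance if and only if its members can be approximated entrywise, to any accuracy, by affine combinations of two correlation matrices whose coefficients depend only on the accuracy. After an arbitrarily small shrinkage of the family towards the identity, the measure can be taken of degree one; in general the shrinkage cannot be omitted. The families attained by a measure that equals one only under comonotonicity are also characterized.
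\end{abstract}

\section{Introduction}

Two continuous random variables are concordant when large values of one tend to occur with large values of the other. Scarsini (1984) listed the properties that a numerical summary $\kappa$ of this tendency should have, and a function of the copula with these properties is a \emph{measure of concordance} (see Definition~\ref{def:moc}). Spearman's rho $\rho_{\mathrm S}$, Kendall's tau $\tau$, Blomqvist's beta $\beta$, Gini's gamma $\gamma$ and Gaussian rank correlation $\zeta$ are the usual examples.

With $d$ variables, the pairwise values of $\kappa$ form a matrix. The set $\mathcal R_d(\kappa)$ of all matrices that arise in this way is the \emph{compatible set} of $\kappa$. It lies in the \emph{cube} $\mathcal Q_d$ of symmetric $d\times d$ matrices with unit diagonal and entries in $[-1,1]$. For the usual examples it is smaller than the cube as soon as $d\ge3$. For instance, let $P_d(r)\in\mathcal Q_d$ have all off-diagonal entries equal to $r$. None of the five measures attains $P_3(-1)$, which would make three variables pairwise perfectly discordant.

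Two subsets of the cube appear throughout the literature: the \emph{elliptope} $\mathcal P_d$ of all correlation matrices, and the \emph{cut polytope} $\PB=\conv\{xx^\top:x\in\{-1,1\}^d\}$. It is known that $\mathcal R_d(\zeta)=\mathcal P_d$ and $\mathcal R_d(\beta)=\PB$ (Hofert \& Koike, 2019), and that $\mathcal R_d(\tau)=\PB$ (McNeil, Ne\v{s}lehov\'a \& Smith, 2022). Moreover, $\mathcal R_d(\rho_{\mathrm S})=\mathcal P_d$ exactly when $d\le9$ (Devroye \& Letac, 2015; Wang, Wang \& Wang, 2019; Wang \& Zhang, 2026; see also Phillips, 2026). The work closest to ours is Koike \& Hofert (2023). They wrote generalized Gini's gamma as a mixture of correlations of three-valued scores and deduced that its compatible set lies between $\PB$ and $\mathcal P_d$. They asked whether all measures of degree one have a correlation representation that bounds their compatible sets. They also studied the additional axiom of \emph{comonotone uniqueness}, by which $\kappa$ equals $1$ only for comonotone variables.

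These results start from a measure and look for its matrices. We reverse the question: \emph{given a family of matrices, is there any measure of concordance that attains all of them?} The answer separates the constraints that belong to a particular coefficient from those that belong to concordance itself. To our knowledge, the question has not been considered before.

Our first result is that the axioms exclude no element of the cube in a fixed dimension. For example, the measure of concordance
\begin{equation}\label{eq:intro}
C\mapsto 3\left\{C(\tfrac16,\tfrac12)+C(\tfrac56,\tfrac12)+C(\tfrac12,\tfrac16)+C(\tfrac12,\tfrac56)-1\right\}
\end{equation}
attains all of $\mathcal Q_3$, including $P_3(-1)$. Theorem~\ref{thm:cube} identifies, for each $d\ge3$, all measures of degree one with $\mathcal R_d(\kappa)=\mathcal Q_d$. On the way we obtain a signed correlation representation of every measure of degree one and, under an integrability condition, a bound for its compatible set.

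Our main result, Theorem~\ref{thm:main}, concerns families of matrices of arbitrary sizes. One measure attains the whole family if and only if, for every $\eps>0$, there is $s\ge0$ such that every member is entrywise within $\eps$ of
\[
(1+s)P-sQ\qquad\text{for some correlation matrices }P,Q.
\]
Thus Pearson's correlation, which the axioms do not mention, determines exactly what they permit. The necessity of the condition follows quickly from continuity. The work lies in the converse, where one monotone functional has to reproduce all the matrices exactly. After any shrinkage towards the identity matrix $I$, this functional can be taken of degree one. Measures of higher degree can detect more in a single copula (see Koike \& Tsunekawa, 2026), but up to shrinkage they therefore attain no new families. Finally, Theorem~\ref{thm:unique} shows that comonotone uniqueness adds exactly one constraint: two rows linked by an entry close to $\pm1$ must be uniformly close up to sign.

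Our condition is equivalent to boundedness of the approximate factorization norm, which Linial \& Shraibman (2009) used in communication complexity. Lemma~\ref{lem:gauss} reads off an inner product by conditioning on a large Gaussian value, an idea used by Hadar \& Shayevitz (2019) in distributed estimation.

Section~\ref{sec:one} fixes notation and treats measures of degree one. Section~\ref{sec:fixed} deals with a fixed dimension and Section~\ref{sec:all} with all dimensions at once. Comonotone uniqueness is the subject of Section~\ref{sec:unique}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Correlation representation of measures of degree one}\label{sec:one}

Let $\mathcal C_d$ be the set of $d$-copulas. It is compact under uniform convergence, which on $\mathcal C_d$ is the same as pointwise convergence. Write $M(u,v)=\min(u,v)$ and $\Pi(u,v)=uv$. The symbol $\bU=(U_1,\dots,U_d)$ always denotes a random vector with $\Unif(0,1)$ margins. We write $\kappa(U,V)=\kappa(C)$ when $(U,V)\sim C$, and $\kappa(\bU)$ for the matrix $(\kappa(U_i,U_j))_{i,j}$. We use the axioms in the form given by Koike \& Hofert (2023).

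\begin{definition}[Measures of concordance]\label{def:moc}
A \emph{measure of concordance} is a map $\kappa:\mathcal C_2\to\IR$ with the following properties:
\begin{enumerate}
\item $\kappa(M)=1$;
\item $\kappa(V,U)=\kappa(U,V)$;
\item $\kappa(U,1-V)=-\kappa(U,V)$;
\item $\kappa(C)\le\kappa(C')$ whenever $C\le C'$ pointwise;
\item $\kappa$ is continuous.
\end{enumerate}
It is \emph{of degree one} if it is affine on $\mathcal C_2$. It satisfies \emph{comonotone uniqueness} if, in addition,
\begin{enumerate}\setcounter{enumi}{5}
\item $\kappa(C)=1$ implies $C=M$.
\end{enumerate}
\end{definition}

Properties 1--5 imply $|\kappa|\le1$. Gini's gamma satisfies Property~6 (Koike \& Hofert, 2023, Proposition~1).

We describe $U_i$ by its \emph{sign} $S_i=\sgn(U_i-\frac12)$ and its \emph{depth} $T_i=\min(U_i,1-U_i)$, so that $U_i=\frac12+S_i(\frac12-T_i)$. The variable $U_i$ is uniform exactly when $T_i\sim\Unif(0,\frac12)$ and $S_i$ is a fair sign independent of $T_i$. For $0<p\le\frac12$, the three-valued score of Koike \& Hofert (2023) is
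\[
g_p(u)=1-\bone_{\{u\le p\}}-\bone_{\{u\le1-p\}},\qquad\text{so that}\quad g_p(U_i)=S_i\bone_{\{T_i\le p\}}\ \text{a.s.}
\]
We allow two different thresholds. Let $\mathcal T=\{(p,q):0<p\le q\le\frac12\}$.

\begin{definition}[Two-threshold Blomqvist's beta]
For $(p,q)\in\mathcal T$, let
\begin{align}
\beta_{p,q}(U_1,U_2)&=\frac1{4p}\,\E\left[g_p(U_1)g_q(U_2)+g_q(U_1)g_p(U_2)\right]\label{eq:beta}\\
&=\tfrac12\E\left[S_1S_2\bone_{\{T_2\le q\}}\mid T_1\le p\right]+\tfrac12\E\left[S_1S_2\bone_{\{T_1\le q\}}\mid T_2\le p\right].\label{eq:cond}
\end{align}
For a Borel probability measure $\nu$ on $\mathcal T$, let $\kappa_\nu=\int\beta_{p,q}\,\rd\nu(p,q)$.
\end{definition}

Blomqvist's beta is $\beta=\beta_{1/2,1/2}$. By Theorem~3 and Example~4 of Koike \& Hofert (2023), the generalized Gini's gammas are the $\kappa_\nu$ with $\nu$ concentrated on $\{p=q\}$, and
\[
\gamma=\int_0^{1/2}8p\,\beta_{p,p}\,\rd p .
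\]
We denote this last mixing measure by $\nu_\gamma$.

Let $\mathcal D_4$ be the group of the eight symmetries of the unit square. Edwards \& Taylor (2009, Theorem~1) proved that every measure of concordance of degree one has the form $C\mapsto\int(C-\Pi)\,\rd\mu$ for a $\mathcal D_4$-invariant Borel measure $\mu$ on $(0,1)^2$. Part~1 of the next proposition is a rewriting of their theorem.

\begin{proposition}[Signed correlation mixture representation]\label{prop:rep}\leavevmode
\begin{enumerate}
\item The measures of concordance of degree one are exactly the maps $\kappa_\nu$.
\item Let $c=\sqrt{q/p}$ and $g^\pm=g_p/\sqrt{2p}\pm g_q/\sqrt{2q}$. With $\rho$ denoting Pearson's correlation,
\[
\beta_{p,q}(U,V)=\frac{c+1}2\,\rho(g^+(U),g^+(V))-\frac{c-1}2\,\rho(g^-(U),g^-(V)),
\]
where the last term is omitted if $p=q$.
\item If $\int\sqrt{q/p}\,\rd\nu=1+2s<\infty$, then $\mathcal R_d(\kappa_\nu)\subseteq(1+s)\mathcal P_d-s\mathcal P_d$ for all $d$.
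\end{enumerate}
\end{proposition}

\begin{proof}
Since $g_p(U)$ has mean zero, expanding the covariances in \eqref{eq:beta} gives
\begin{equation}\label{eq:orbit}
4p\,\beta_{p,q}(C)=\sum_{\chi\in\mathcal D_4}(C-\Pi)(\chi(p,q)).
\end{equation}
Hence $\beta_{p,q}$ is affine and has Properties 4 and 5, while Properties 1--3 follow from \eqref{eq:beta}. These facts pass to $\kappa_\nu$, with dominated convergence giving Property~5. Conversely, take $\mu$ as above. Let $\bar\mu$ be its image under the map that sends a point to the unique element of its orbit in $\mathcal T$. By invariance and \eqref{eq:orbit}, $\int(C-\Pi)\,\rd\mu=\int\beta_{p,q}(C)\,\frac p2\,\rd\bar\mu$. Taking $C=M$ shows that $\rd\nu=\frac p2\,\rd\bar\mu$ is a probability measure.

For Part~2, the variables $g^\pm(U)$ are centered with variance $2\pm2/c$, and
\[
\E[g^+(U)g^+(V)]-\E[g^-(U)g^-(V)]=\frac4c\,\beta_{p,q}(U,V).
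\]
Integrating Part~2 expresses $\kappa_\nu(\bU)$ as a difference of positive semi-definite matrices with constant diagonals $1+s$ and $s$. This proves Part~3.
\end{proof}

The case $s=0$ of Part~3 is the upper bound of Koike \& Hofert (2023) for generalized Gini's gamma. Example~\ref{ex:cube} will show that the constant $s$ cannot be lowered in general.

\section{Compatibility in a fixed dimension}\label{sec:fixed}

In \eqref{eq:cond}, the signs of two variables are compared only when one of them is extreme. If the variables are extreme one at a time, these comparisons cannot conflict. The next theorem says exactly when there is enough room for this.

\begin{theorem}[Measures of degree one that attain the cube]\label{thm:cube}
Let $d\ge3$. Let $\Sigma$ be the support of $\nu$ in $\mathcal T$ and put $p^*=\sup\{p:(p,q)\in\Sigma\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal R_d(\kappa_\nu)=\mathcal Q_d$.
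\item[(ii)] $P_d(-1)\in\mathcal R_d(\kappa_\nu)$.
\item[(iii)] $q\ge p^*+(d-1)p$ for all $(p,q)\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:orbit}, $\beta_{p,q}(C)$ is continuous in $(p,q)$. So for $\sigma\in\{-1,1\}$, we have $\kappa_\nu(U_i,U_j)=\sigma$ if and only if $\beta_{p,q}(U_i,U_j)=\sigma$ on $\Sigma$. By \eqref{eq:cond}, this means that for each $(p,q)\in\Sigma$, almost surely,
\begin{equation}\label{eq:extreme}
\min(T_i,T_j)\le p\quad\Longrightarrow\quad\max(T_i,T_j)\le q\ \text{ and }\ S_iS_j=\sigma .
\end{equation}

Clearly (i) implies (ii). Suppose that $\kappa_\nu(\bU)=P_d(-1)$, and ignore null sets. On the event $E_i=\{T_i<p^*\}$, all other signs are opposite to $S_i$. For distinct $i,j,k$, on $E_i\cap E_j$ the three signs $S_i,S_j,S_k$ would be pairwise opposite. Hence the events $E_i$ are disjoint. Now fix $(p,q)\in\Sigma$. The events $\{T_i<p\}$, $i\ne1$, are disjoint and have probability $2p$ each. On each of them $p^*\le T_1\le q$. Therefore $2p(d-1)\le2(q-p^*)$, which is (iii).

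Assume (iii). Letting $p$ tend to $p^*$ gives $dp^*\le\frac12$. Since $\mathcal R_d(\kappa_\nu)$ is convex, it suffices to attain each $A=(a_{ij})\in\mathcal Q_d$ with entries $\pm1$. Let $S$ be a fair sign independent of the following choices.
\begin{itemize}
\item With probability $2dp^*$, draw $J$ uniformly from $\{1,\dots,d\}$ and, independently, $R\sim\Unif(0,p^*)$. Put $T_J=R$ and $T_j=p^*+(d-1)R$ for $j\ne J$. Put $S_j=a_{Jj}S$ for all $j$.
\item Otherwise, let all $T_j$ equal one variable that is uniform on $(dp^*,\frac12)$, and put $S_j=S$.
\end{itemize}
Each $T_j$ has density $2$ on $(0,p^*)$, on $(p^*,dp^*)$ and on $(dp^*,\frac12)$, and $S_j$ is a fair sign independent of it. So the margins are uniform. Suppose that $i\neq j$, $(p,q)\in\Sigma$ and $T_i\le p$. Then we are in the first case with $J=i$. Hence $T_j\le p^*+(d-1)p\le q$ and $S_iS_j=a_{ij}$. By \eqref{eq:extreme}, $\kappa_\nu(\bU)=A$.
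\end{proof}

\begin{example}[An unconstrained measure, and sharpness of Proposition~\ref{prop:rep}]\label{ex:cube}
For $d\ge3$, the measure $\beta_{p,1/2}$ attains $\mathcal Q_d$ if and only if $p\le1/(2d)$. Formula \eqref{eq:intro} is $\beta_{1/6,1/2}$.

Take $d=4^k$ and $p=1/(2d)$, so that Proposition~\ref{prop:rep} applies with $1+2s=\sqrt d$. The $k$th Kronecker power $A$ of $P_4(-1)$ lies in $\mathcal Q_d$ and satisfies $A^2=dI$. Its trace norm is therefore $d^{3/2}$. Every matrix in $(1+s')\mathcal P_d-s'\mathcal P_d$, $s'\ge0$, has trace norm at most $(1+2s')d$. Hence no $s'<s$ works for this measure.
\end{example}

\section{Compatibility in all dimensions}\label{sec:all}

A \emph{family} is any subset $\cF$ of $\bigcup_d\mathcal Q_d$. We say that $\kappa$ \emph{attains} $\cF$ if $\cF\subseteq\bigcup_d\mathcal R_d(\kappa)$. A member $A$ has size $d$, entries $a_{ij}$ and rows $\ba_i$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ and the inner product of matrices are entrywise.

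\begin{definition}[Approximable families]\label{def:approx}
A family $\cF$ is \emph{approximable} if for every $\eps>0$ there is $s\ge0$ such that each $A\in\cF$ satisfies $\|A-(1+s)P+sQ\|_\infty\le\eps$ for some $P,Q\in\mathcal P_d$.
\end{definition}

Here and below, constants may depend on $\cF$ and $\eps$, but never on $A$ or $d$. The first lemma is a standard duality argument. It uses Grothendieck's inequality (see Pisier, 2012): there is an absolute constant $K_{\mathrm G}$ such that
\[
\Bigl|\sum_{i,j}h_{ij}\langle x_i,y_j\rangle\Bigr|\le K_{\mathrm G}\max_{e,f\in\{-1,1\}^d}e^\top Hf
\]
for all real matrices $H=(h_{ij})$ and all vectors $x_i,y_j$ in the unit ball of a Hilbert space.

\begin{lemma}[Forms of approximability]\label{lem:forms}
The following are equivalent for a family $\cF$.
\begin{enumerate}
\item[(a)] $\cF$ is approximable.
\item[(b)] For every $\eps>0$ there is $K$ such that, for each $A\in\cF$, some Hilbert space vectors $x_i,y_j$ of norm at most $K$ satisfy $|a_{ij}-\langle x_i,y_j\rangle|\le\eps$ for all $i,j$.
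\item[(c)] For every $\eps>0$ there is $L$ such that, for each $A\in\cF$ and each symmetric $H$ with zero diagonal,
\[
|\langle H,A\rangle|\le\eps\|H\|_1+L\max_{P\in\PB}|\langle H,P\rangle|.
\]
\item[(d)] Definition~\ref{def:approx} holds with $P,Q\in\PB$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a), and write $P$ and $Q$ as Gram matrices of unit vectors $u_i$ and $v_i$. Then (b) holds with $x_i=(\sqrt{1+s}\,u_i,\sqrt s\,v_i)$ and $y_i=(\sqrt{1+s}\,u_i,-\sqrt s\,v_i)$.

Assume (b). For sign vectors $e,f$ we have $e^\top Hf=u^\top Hu-v^\top Hv$, where $u=(e+f)/2$ and $v=(e-f)/2$. The map $u\mapsto u^\top Hu$ is affine in each coordinate, so its modulus on $[-1,1]^d$ is largest at a sign vector. Grothendieck's inequality now gives (c) with $L=2K_{\mathrm G}K^2$.

Assume (c), and work in the space of symmetric matrices with zero diagonal. The set $\mathcal K=\PB-I$ is convex and contains $0$. The right-hand side of (c) is the support function of the compact convex set $\{B:\|B\|_\infty\le\eps\}+L\conv(\mathcal K\cup-\mathcal K)$, so this set contains $A-I$. Since $\conv(\mathcal K\cup-\mathcal K)\subseteq\mathcal K-\mathcal K$, the matrix $A$ is within $\eps$ of $I+LP'-LQ$ for some $P',Q\in\PB$. This is (d) with $s=L$ and $P=(I+LP')/(1+L)$. Finally, (d) implies (a).
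\end{proof}

\begin{remark}[Affine combinations]\label{rem:affine}
Fix $\alpha\in\IR$ and approximable families $\cF,\cF'$. By (c), any family consisting of matrices $\alpha A+(1-\alpha)A'$ with $A\in\cF$ and $A'\in\cF'$ is approximable.
\end{remark}

We now turn the vectors in (b) into random variables. The estimates \eqref{eq:stablevec} and \eqref{eq:stable} below say that similar rows lead to similar variables. They will be needed only in Section~\ref{sec:unique}.

\begin{lemma}[Stable factorization]\label{lem:factor}
Let $\cF$ be approximable and $0<\eps\le\frac12$. There are constants $L,c$ such that each $A\in\cF$ admits vectors $\xi_i,\eta_i$ in a Euclidean space with $\|\xi_i\|=1$, $\|\eta_i\|\le L$, $|a_{ij}-\langle\xi_i,\eta_j\rangle|\le\eps$ and
\begin{equation}\label{eq:stablevec}
\|\xi_i-\sigma\xi_j\|+\|\eta_i-\sigma\eta_j\|\le c\,\|\ba_i-\sigma\ba_j\|_\infty^{1/2}
\end{equation}
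for all $i,j$ and $\sigma\in\{-1,1\}$.
\end{lemma}

\begin{proof}
We use ridge regularization. Take $K\ge1$ and vectors $x_i^0,y_j^0$ from Lemma~\ref{lem:forms}(b) with accuracy $\delta=\eps/3$, and work in their span. Put $\lambda=\delta/K^2$. For $r\in\IR^d$, let $x(r)$ be the unique minimizer of
\[
J_r(x)=\max_j|\langle x,y_j^0\rangle-r_j|+\lambda\|x\|^2 .
\]
Then $x(-r)=-x(r)$. By strong convexity, $J_r(x(r'))\ge J_r(x(r))+\lambda\|x(r)-x(r')\|^2$. Add the same inequality with $r$ and $r'$ exchanged, and use $|J_r-J_{r'}|\le\|r-r'\|_\infty$. This gives
\[
\lambda\|x(r)-x(r')\|^2\le\|r-r'\|_\infty .
\]
Let $x_i=x(\ba_i)$. From $J_{\ba_i}(x_i)\le J_{\ba_i}(x_i^0)\le2\delta$ we get $\|x_i\|^2\le2K^2$ and $|\langle x_i,y_j^0\rangle-a_{ij}|\le2\delta$.

Next let $y_j$ minimize $\max_i|\langle x_i,y\rangle-a_{ij}|+\lambda\|y\|^2$. Comparison with $y_j^0$ gives $\|y_j\|^2\le3K^2$ and $|\langle x_i,y_j\rangle-a_{ij}|\le\eps$. As $A$ is symmetric, the argument above shows that both $\|x_i-\sigma x_j\|^2$ and $\|y_i-\sigma y_j\|^2$ are at most $\|\ba_i-\sigma\ba_j\|_\infty/\lambda$.

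It remains to normalize. Since $\langle x_i,y_i\rangle\ge\frac12$, the vector $z_i=x_i/(2K)$ lies in the shell $1/(8K^2)\le\|z\|\le1/\sqrt2$. On this shell, $\varphi(z)=\sqrt{1-\|z\|^2}\,z/\|z\|$ is odd and Lipschitz with constant at most $1+16K^2$. The vectors $\xi_i=(z_i,\varphi(z_i))$ and $\eta_i=(2Ky_i,0)$ have all the required properties.
\end{proof}

For $\sigma\in\{-1,1\}$, put $D_\sigma(U_i,U_j)=\E|T_i-T_j|+\Prob(S_i\ne\sigma S_j)$.

\begin{lemma}[Approximate attainment]\label{lem:gauss}
Let $\cF$ be approximable and $0<\eps\le1$. There are $p\in(0,\frac12)$ and $c$ such that each $A\in\cF$ admits a random vector $\bU$ with $\|\beta_{p,1/2}(\bU)-A\|_\infty\le\eps$ and
\begin{equation}\label{eq:stable}
D_\sigma(U_i,U_j)\le c\,\|\ba_i-\sigma\ba_j\|_\infty^{1/4}\qquad\text{for all }i,j,\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:factor} with accuracy $\eps/4$. Put $t=\max(1,8L/\eps)$ and $p=\Phi(-t)$, where $\Phi$ is the standard normal distribution function. For independent standard Gaussian vectors $Z,Z'$, let
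\[
X_i=\langle Z,\xi_i\rangle,\qquad Y_i=\langle Z,\eta_i\rangle,\qquad V_i=2\Phi(\langle Z',\xi_i\rangle)-1,\qquad R_i=Y_i/t-V_i .
\]
Define $T_i=\Phi(-|X_i|)$ and $S_i=\sgn R_i$. Then $T_i\sim\Unif(0,\frac12)$. Replacing $(Z,Z')$ by $(-Z,-Z')$ preserves all depths and reverses all signs. Hence these signs and depths define a vector $\bU$ with uniform margins. Write $\E_i$ for expectation given $X_i\ge t$. The same symmetry and \eqref{eq:cond} give
\[
\beta_{p,1/2}(U_i,U_j)=\tfrac12\E_i[S_iS_j]+\tfrac12\E_j[S_iS_j].
\]

The variable $V_j$ is uniform on $(-1,1)$ and independent of $Z$. So $\E[S_j\mid Z]$ is $Y_j/t$ truncated to $[-1,1]$, and therefore $|\E_iS_j-a_{ij}|\le\E_i|Y_j/t-a_{ij}|$. Write $Y_j=\langle\xi_i,\eta_j\rangle X_i+N$, where $N$ is centered Gaussian, independent of $X_i$ and of variance at most $L^2$. The Mills ratio bound $\E_i[X_i-t]\le1/t$ yields
\[
|\E_iS_j-a_{ij}|\le\frac\eps4+\frac L{t^2}+\frac Lt\le\frac\eps2 .
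\]
For $j=i$ this says $\E_i|S_i-1|\le\eps/2$. Thus $|\E_i[S_iS_j]-a_{ij}|\le\eps$ for all $i,j$, which proves the first claim.

Let $e$ be the left-hand side of \eqref{eq:stablevec}. Since $2\Phi$ is $1$-Lipschitz and $t\ge1$, we have $\E|T_i-T_j|\le e$ and $\E|R_i-\sigma R_j|\le e$. The density of $R_i$ is at most $\frac12$. Hence, for every $h>0$,
\[
\Prob(S_i\ne\sigma S_j)\le\Prob(|R_i|\le h)+\Prob(|R_i-\sigma R_j|>h)\le h+e/h .
\]
So $D_\sigma(U_i,U_j)\le e+2\sqrt e$. Since $\|\ba_i-\sigma\ba_j\|_\infty\le2$, this gives \eqref{eq:stable} with a new constant $c$.
\end{proof}

To remove the error, we store infinitely many random vectors in a single one, each in its own range of depths. This is a symmetric version of an ordinal sum (see Nelsen, 2006). Given $1=t_0>t_1>\cdots$ with $t_k\to0$, put
\[
w_k=t_{k-1}-t_k,\qquad\ell_k(p)=t_k/2+w_kp .
\]
Thus $\ell_k$ maps $(0,\frac12]$ onto $(t_k/2,t_{k-1}/2]$. Let $\bU^1,\bU^2,\dots$ have the same dimension, with signs $S_i^k$ and depths $T_i^k$. Let $N$ be independent of them with $\Prob(N=k)=w_k$. Their \emph{stack} is the vector $\bU$ with signs $S_i=S_i^N$ and depths $T_i=\ell_N(T_i^N)$. Its margins are again uniform.

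\begin{lemma}[Two-threshold betas of a stack]\label{lem:stack}
For $k\ge1$ and $(p,q)\in\mathcal T$, the stack satisfies
\[
2\ell_k(p)\,\beta_{\ell_k(p),\ell_k(q)}(\bU)=2pw_k\,\beta_{p,q}(\bU^k)+\sum_{l>k}w_l\,\beta(\bU^l).
\]
\end{lemma}

\begin{proof}
For $r\in\{p,q\}$, the score $g_{\ell_k(r)}(U_i)$ almost surely equals $0$ on $\{N<k\}$, equals $g_r(U_i^k)$ on $\{N=k\}$, and equals $S_i^N$ on $\{N>k\}$. Insert this in \eqref{eq:beta}.
\end{proof}

We write $\med$ for the median of three numbers. It is continuous, nondecreasing in each argument, and changes sign when all three arguments do.

\begin{theorem}[Families attained by one measure of concordance]\label{thm:main}
The following are equivalent for a family $\cF$.
\begin{enumerate}
\item[(i)] Some measure of concordance attains $\cF$.
\item[(ii)] $\cF$ is approximable.
\item[(iii)] For every $\theta\in(0,1)$, some measure of concordance of degree one with Property~6 attains $\{\theta A+(1-\theta)I:A\in\cF\}$.
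\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(iii) implies (i).} Let $\kappa$ be the measure given for $\theta=\frac12$. Then $\med(-1,2\kappa,1)$ is a measure of concordance that attains $\cF$.

\medskip
\emph{(i) implies (ii).} The maps $C\mapsto C(u,v)$ are continuous and separate the points of the compact space $\mathcal C_2$. By the Stone--Weierstrass theorem, $\kappa$ is uniformly within $\eps$ of a finite sum $\sum_rc_r\prod_lC(u_{rl},v_{rl})$ of finite products. Let $A=\kappa(\bU)$, and let $C_{ij}$ be the copula of $(U_i,U_j)$, with $C_{ii}=M$. For independent copies $\bU^{(l)}$ of $\bU$,
\[
\prod_lC_{ij}(u_{rl},v_{rl})=\E\Bigl[\prod_l\bone_{\{U_i^{(l)}\le u_{rl}\}}\cdot\prod_l\bone_{\{U_j^{(l)}\le v_{rl}\}}\Bigr].
\]
This is the inner product of two vectors in the unit ball of $L^2$, one indexed by $i$ and one by $j$. Taking a direct sum over $r$ gives Lemma~\ref{lem:forms}(b) with $K^2=\sum_r|c_r|$.

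\medskip
\emph{(ii) implies (iii).} We correct the error of Lemma~\ref{lem:gauss} repeatedly, as in the usual proof of the open mapping theorem, and place each correction in a new layer of a stack.

\emph{Step 1: the layers.} Put $\eps_k=(1-\theta)2^{-k}/5$, $t_0=1$, $b_0=0$ and $\cF_0=\{\theta A+(1-\theta)I:A\in\cF\}$. Suppose that $t_{k-1}>0$, $b_{k-1}\ge0$ and an approximable family $\cF_{k-1}$ have been defined such that
\begin{equation}\label{eq:induction}
t_{k-1}b_{k-1}\le2^{-k}\eps_k\qquad\text{and}\qquad\|B-I\|_\infty\le1-(1-\theta)2^{1-k}\ \text{ for }B\in\cF_{k-1}.
\end{equation}
This is the case for $k=1$, where approximability follows from Remark~\ref{rem:affine}. Lemma~\ref{lem:gauss} provides $p_k$ and, for each $B\in\cF_{k-1}$, a vector $\bU^{k,B}$ with $\|\beta_{p_k,1/2}(\bU^{k,B})-B\|_\infty\le\eps_k$. Let
\[
\nu_k=(1-\eps_k)\delta_{(p_k,1/2)}+\eps_k\nu_\gamma,\qquad m_k=\int\frac{\rd\nu_k}{2p}=\frac{1-\eps_k}{2p_k}+2\eps_k .
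\]
Choose $t_k\in(0,t_{k-1}/2]$ so small that $t_k(b_{k-1}+m_k/t_{k-1})\le2^{-k-1}\eps_{k+1}$. With $w_k=t_{k-1}-t_k$, define
\[
\alpha_k=2^kw_kb_{k-1},\qquad c_k=2^{-k}(1-\alpha_k)/w_k,\qquad b_k=b_{k-1}+c_km_k .
\]
Then $0\le\alpha_k\le\eps_k$ and $0<c_k\le1/t_{k-1}$. Hence $t_kb_k\le2^{-k-1}\eps_{k+1}$.

The measure of concordance $\lambda_k=(1-\alpha_k)\kappa_{\nu_k}+\alpha_k\beta$ gives weight at least $1-2\eps_k$ to $\beta_{p_k,1/2}$. Consequently
\[
\|\lambda_k(\bU^{k,B})-B\|_\infty\le5\eps_k=(1-\theta)2^{-k}.
\]
Let $\cF_k=\{2B-\lambda_k(\bU^{k,B}):B\in\cF_{k-1}\}$. These matrices are symmetric with unit diagonal. By the last estimate they satisfy the bound in \eqref{eq:induction} with $k+1$ in place of $k$, so they form a family. The family of all $\lambda_k$-matrices is approximable, because (i) implies (ii). So $\cF_k$ is approximable by Remark~\ref{rem:affine}, and the induction continues.

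\emph{Step 2: the measure.} Define
\[
\kappa=\sum_{k\ge1}c_k\int\frac{\ell_k(p)}p\,\beta_{\ell_k(p),\ell_k(q)}\,\rd\nu_k(p,q).
\]
Since $t_k=\sum_{l>k}w_l$ and $b_{l-1}=\sum_{k<l}c_km_k$, the total weight of this mixture is
\[
\sum_kc_k(w_k+m_kt_k)=\sum_kw_k(c_k+b_{k-1})=\sum_k2^{-k}=1 .
\]
By Proposition~\ref{prop:rep}, $\kappa$ is a measure of concordance of degree one. Suppose that $\kappa(C)=1$. The terms $\eps_k\nu_\gamma$ force $\beta_{p,p}(C)=1$ for almost every $p$ in each interval $(t_k/2,t_{k-1}/2)$. Then $\gamma(C)=1$, and so $C=M$. Thus $\kappa$ has Property~6.

\emph{Step 3: attainment.} For any stack, Lemma~\ref{lem:stack} and the same rearrangement give
\begin{align*}
\kappa(\bU)&=\sum_kc_k\Bigl\{w_k\kappa_{\nu_k}(\bU^k)+m_k\sum_{l>k}w_l\beta(\bU^l)\Bigr\}\\
&=\sum_kw_k\bigl\{c_k\kappa_{\nu_k}(\bU^k)+b_{k-1}\beta(\bU^k)\bigr\}=\sum_k2^{-k}\lambda_k(\bU^k).
\end{align*}
Given $B_0\in\cF_0$, define recursively $\bU^k=\bU^{k,B_{k-1}}$ and $B_k=2B_{k-1}-\lambda_k(\bU^k)\in\cF_k$. The matrices $B_k$ are bounded, so the stack of these vectors satisfies
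\[
\kappa(\bU)=\sum_k2^{-k}(2B_{k-1}-B_k)=B_0.\qedhere
\]
\end{proof}

\begin{corollary}[Degree one suffices up to shrinkage]\label{cor:degree}\leavevmode
\begin{enumerate}
\item For every measure of concordance $\kappa$ and every $\theta\in(0,1)$, there is a measure $\kappa'$ of degree one with Property~6 such that $\theta\mathcal R_d(\kappa)+(1-\theta)I\subseteq\mathcal R_d(\kappa')$ for all $d$.
\item If $\cF$ is approximable and $\sup_{A\in\cF}\|A-I\|_\infty<1$, then $\cF$ itself is attained by a measure of degree one with Property~6.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part~1, apply Theorem~\ref{thm:main} to $\bigcup_d\mathcal R_d(\kappa)$. For Part~2, choose $\theta\in(0,1)$ above the supremum and apply it to $\{I+(A-I)/\theta:A\in\cF\}$, using Remark~\ref{rem:affine}.
\end{proof}

\begin{example}[A pattern that every measure forbids]\label{ex:ladder}
Let $\kappa$ be a measure of concordance and let $a>b$. For all large $n$, there are no uniform variables $U_1,\dots,U_n,V_1,\dots,V_n$ with
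\[
\kappa(U_i,V_j)\ge a\ \text{ for }i>j\qquad\text{and}\qquad\kappa(U_i,V_j)\le b\ \text{ for }i<j .
\]
The argument is the classical one for triangular truncation (Kwapie\'n \& Pe\l czy\'nski, 1970). Apply Lemma~\ref{lem:forms}(b) to the family of all $\kappa$-matrices with $\eps=(a-b)/4$, and put $h_n=\sum_{i>j}1/(i-j)$. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has operator norm at most $\pi$. Hence
\[
(a-b)h_n\le\sum_{i\ne j}\frac{\kappa(U_i,V_j)}{i-j}\le2\eps h_n+\pi K^2n .
\]
This bounds $n$, since $h_n/n\to\infty$.
\end{example}

So no measure attains the cube in all dimensions. The loss of freedom can nevertheless be arbitrarily slow.

\begin{corollary}[Attainable cubes]
Let $(r_d)$ be a sequence in $[0,1)$ and let $\cF=\bigcup_d\{A\in\mathcal Q_d:\|A-I\|_\infty\le r_d\}$. Some measure of concordance attains $\cF$ if and only if $r_d\to0$. In that case it can be taken of degree one with Property~6.
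\end{corollary}

\begin{proof}
Necessity follows from Example~\ref{ex:ladder}. Suppose that $r_d\to0$. Given $\eps$, all members of size greater than some $d_0$ are within $\eps$ of $I$. The others factor exactly as $a_{ij}=\langle e_i,\ba_j\rangle$, where $e_i$ are the coordinate vectors and $\|\ba_j\|\le\sqrt{d_0}$. So $\cF$ is approximable, and Corollary~\ref{cor:degree} applies.
\end{proof}

For comparison, a measure whose matrices are positive semi-definite requires $r_d\le1/(d-1)$, as $P_d(-r_d)$ shows.

\section{Compatibility under comonotone uniqueness}\label{sec:unique}

The truncation used to prove that (iii) implies (i) in Theorem~\ref{thm:main} destroys Property~6. This cannot be avoided in general, since no measure with Property~6 attains $P_3(-1)$. We now find the exact additional constraint.

\begin{definition}[Uniformly transitive families]
A family $\cF$ is \emph{uniformly transitive} if for every $\eps>0$ there is $\delta>0$ such that, for all $A\in\cF$, all $i,j$ and $\sigma\in\{-1,1\}$,
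\[
\sigma a_{ij}\ge1-\delta\quad\Longrightarrow\quad\|\ba_i-\sigma\ba_j\|_\infty\le\eps .
\]
\end{definition}

Neither of our two conditions implies the other. The matrices $P_d(-1)=2I-P_d(1)$ form an approximable family that is not uniformly transitive. The matrices with $\|A-I\|_\infty\le\frac12$ form a uniformly transitive family that is not approximable.

\begin{theorem}[Families attained under comonotone uniqueness]\label{thm:unique}
A family is attained by some measure of concordance with Property~6 if and only if it is approximable and uniformly transitive.
\end{theorem}

\begin{proof}
Let $\kappa$ have Property~6 and attain $\cF$. Then $\cF$ is approximable by Theorem~\ref{thm:main}. If it were not uniformly transitive, there would be $\eps>0$, a sign $\sigma$ and triples of uniform variables $(U_1^n,U_2^n,U_3^n)$ with
\[
\kappa(U_1^n,U_2^n)\to\sigma\qquad\text{and}\qquad|\kappa(U_1^n,U_3^n)-\sigma\kappa(U_2^n,U_3^n)|\ge\eps .
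\]
By compactness of $\mathcal C_3$, a subsequence converges in distribution to some $(U_1,U_2,U_3)$. By Properties 3, 5 and 6, we have $U_2=U_1$ if $\sigma=1$ and $U_2=1-U_1$ if $\sigma=-1$. In both cases $\kappa(U_1,U_3)=\sigma\kappa(U_2,U_3)$, which contradicts continuity.

Conversely, let $\cF$ be approximable and uniformly transitive.

\emph{Step 1: the random vectors.} Apply Lemma~\ref{lem:gauss} with $\eps=2^{-k}$ to obtain $p_k$, $c_k$ and vectors $\bU^{k,A}$ for $A\in\cF$. Put $t_0=1$ and $t_k=2^{-k-1}p_kt_{k-1}$. Let $\bU^A$ be the stack of $\bU^{1,A},\bU^{2,A},\dots$, and let $\Lambda_k=\beta_{\ell_k(p_k),\ell_k(1/2)}$. By Lemma~\ref{lem:stack}, $\Lambda_k(\bU^A)$ is a convex combination of $\beta_{p_k,1/2}(\bU^{k,A})$ and other matrices in $\mathcal Q_d$. The latter have total weight $t_k/(t_k+2p_kw_k)\le2^{-k-1}$. Therefore
\begin{equation}\label{eq:Lambda}
\|\Lambda_k(\bU^A)-A\|_\infty\le2^{1-k}.
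\end{equation}

\emph{Step 2: a measure with the right values.} Define $\psi_1=\Lambda_1$ and
\[
\psi_{k+1}=\med(\psi_k-2^{2-k},\ \Lambda_{k+1},\ \psi_k+2^{2-k}).
\]
By induction, each $\psi_k$ is a measure of concordance, and \eqref{eq:Lambda} gives $\psi_k(\bU^A)=\Lambda_k(\bU^A)$ for all $A\in\cF$. Moreover, $|\psi_{k+1}-\psi_k|\le2^{2-k}$ on all of $\mathcal C_2$. Hence $\psi_k$ converges uniformly to a measure of concordance $\psi$ with $\psi(\bU^A)=A$.

\emph{Step 3: comparison with Gini's gamma.} We claim that, along any sequence of quadruples $(A,i,j,\sigma)$ with $A\in\cF$,
\begin{equation}\label{eq:claim}
\sigma a_{ij}\to1\quad\Longrightarrow\quad\sigma\gamma(U_i^A,U_j^A)\to1 .
\end{equation}
Indeed, uniform transitivity gives $\|\ba_i-\sigma\ba_j\|_\infty\to0$. Conditioning on the layer of the stack and using \eqref{eq:stable}, we obtain
\[
\E\bigl|(U_i^A-\tfrac12)-\sigma(U_j^A-\tfrac12)\bigr|\le D_\sigma(U_i^A,U_j^A)\le\sum_kw_k\min\bigl(2,\,c_k\|\ba_i-\sigma\ba_j\|_\infty^{1/4}\bigr).
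\]
The right-hand side tends to $0$ by dominated convergence. So the copula of $U_i^A$ and $\frac12+\sigma(U_j^A-\frac12)$ tends to $M$, and \eqref{eq:claim} follows.

For $x\in[-1,1]$, let $h_0(x)$ be the supremum of $0$, $x$ and all numbers $\sigma a_{ij}$ for which $\sigma\gamma(U_i^A,U_j^A)\le x$. This function is nondecreasing, and $h_0(x)<1$ for $x<1$ by \eqref{eq:claim}. Put
\[
h(x)=\frac1{1-x}\int_x^1h_0(y)\,\rd y\quad\text{for }x<1,\qquad h(1)=1 .
\]
Then $h\ge h_0$, the function $h$ is continuous and nondecreasing, and $0\le h(x)<1$ for $x<1$.

\emph{Step 4: the measure.} Let
\[
\kappa=\med\bigl(-h(-\gamma),\ \psi,\ h(\gamma)\bigr).
\]
All three arguments have Properties 2, 4 and 5, and the last two equal $1$ at $M$. Reflecting one variable negates all three arguments and exchanges the outer two. So $\kappa$ is a measure of concordance. Since $-h(-\gamma)\le0\le h(\gamma)$, we have $\kappa\le h(\gamma)$. Hence $\kappa(C)=1$ forces $\gamma(C)=1$ and $C=M$. Finally, the definition of $h_0$ gives $-h(-\gamma)\le a_{ij}\le h(\gamma)$ at the copula of $(U_i^A,U_j^A)$. Therefore $\kappa(\bU^A)=\psi(\bU^A)=A$.
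\end{proof}

By Theorem~\ref{thm:cube}, no measure of degree one attains $P_d(-1)$ for all $d$. So the shrinkage in Theorem~\ref{thm:main} is needed. It is needed even for uniformly transitive families, and a rescaling of Gaussian rank correlation already shows this.

We use the reverse small-set inequality of Mossel, O'Donnell, Regev, Steif \& Sudakov (2006, Section~3), in the following form. Let $X,Y$ be uniform on $\{-1,1\}^n$, with independent coordinate pairs and $\E[X_lY_l]=r\in(0,1)$. If $E,F\subseteq\{-1,1\}^n$ both have $\alpha2^n$ elements, then $\Prob(X\in E,\,Y\in F)\ge\alpha^{2/(1-r)}$.

\begin{proposition}[The shrinkage cannot be omitted]
Let $f$ be the odd increasing homeomorphism of $[-1,1]$ with $f(r)=1-\exp\{1-(1-r)^{-2}\}$ for $0\le r<1$. Then $f\circ\zeta$ is a measure of concordance with Property~6, and no measure of degree one attains $\bigcup_d\mathcal R_d(f\circ\zeta)$.
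\end{proposition}

\begin{proof}
Properties 1--6 are inherited from $\zeta(U,V)=\rho(\Phi^{-1}(U),\Phi^{-1}(V))$. Suppose that $\kappa_\nu$ attains the family. Choose $p_0>0$ with $c=\frac12\nu\{p\ge p_0\}>0$. By \eqref{eq:cond}, $1-\beta_{p,q}(U,V)\ge\Prob(U\le p,V>\frac12)/(4p)$. Hence
\begin{equation}\label{eq:defect}
1-\kappa_\nu(U,V)\ge c\,\Prob(U\le p_0,\ V>\tfrac12).
\end{equation}
Since $\mathcal R_d(\zeta)=\mathcal P_d$, there are uniform variables $U_x$, $x\in\{-1,1\}^n$, with $\kappa_\nu(U_x,U_y)=f(x^\top y/n)$. The random set $E=\{x:U_x\le p_0\}$ has expected size $p_02^n$. Applying \eqref{eq:defect} to $(U_x,1-U_{-x})$ shows that, almost surely, $U_y>\frac12$ for all $y\in-E$. Take $X,Y$ as above, independent of these variables. Then \eqref{eq:defect}, the reverse small-set inequality and Jensen's inequality give
\[
\E[1-f(X^\top Y/n)]\ge c\,\Prob(X\in E,\ Y\in-E)\ge c\,p_0^{2/(1-r)}.
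\]
Letting $n\to\infty$ yields $\exp\{1-(1-r)^{-2}\}\ge c\,p_0^{2/(1-r)}$, which fails for $r$ close to $1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined which families of matrices fit into the compatible sets of a single measure of concordance. In a fixed dimension the axioms allow the whole cube. Across dimensions they impose approximability by affine combinations of correlation matrices and nothing else. Comonotone uniqueness adds uniform transitivity and nothing else. When the off-diagonal entries stay away from $\pm1$, mixtures of two-threshold Blomqvist's betas attain every family that any measure attains.

Two problems remain. The first is to characterize the families attained by a measure of degree one when off-diagonal entries may approach $\pm1$; the last proposition shows that the speed of approach matters. The second arises because Theorems~\ref{thm:main} and~\ref{thm:unique} concern containment. We do not know which sequences of sets are equal to $(\mathcal R_d(\kappa))_{d\ge1}$ for some $\kappa$.

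\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Devroye, L. \& Letac, G. (2015). Copulas with prescribed correlation matrix. In \emph{In Memoriam Marc Yor -- S\'eminaire de Probabilit\'es XLVII}, 585--601. Springer.
\item Edwards, H. H. \& Taylor, M. D. (2009). Characterizations of degree one bivariate measures of concordance. \emph{Journal of Multivariate Analysis}, 100, 1777--1791.
\item Hadar, U. \& Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. \emph{IEEE Transactions on Information Theory}, 65, 5323--5338.
\item Hofert, M. \& Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bulletin}, 49, 885--918.
\item Koike, T. \& Hofert, M. (2023). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. \emph{Canadian Journal of Statistics}, 51, 1111--1125. arXiv:2011.09053.
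\item Koike, T. \& Tsunekawa, H. (2026). A characterization of measures of concordance of degree two. arXiv:2608.17669.
\item Kwapie\'n, S. \& Pe\l czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 43--68.
\item Linial, N. \& Shraibman, A. (2009). Lower bounds in communication complexity based on factorization norms. \emph{Random Structures \& Algorithms}, 34, 368--394.
\item McNeil, A. J., Ne\v{s}lehov\'a, J. G. \& Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. \emph{Journal of Multivariate Analysis}, 191, 105033.
\item Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. \& Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel Journal of Mathematics}, 154, 299--336.
\item Nelsen, R. B. (2006). \emph{An Introduction to Copulas}, 2nd ed. Springer.
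\item Phillips, C. (2026). Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bulletin of the American Mathematical Society}, 49, 237--323.
\item Scarsini, M. (1984). On measures of concordance. \emph{Stochastica}, 8, 201--218.
\item Wang, B., Wang, R. \& Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. \emph{Statistics \& Probability Letters}, 151, 67--72.
\item Wang, R. \& Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
\end{list}

\end{document}
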